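\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\qed}{Q.E.D.}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{When passive time series determine the effect of a unit's failure on a hidden network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The importance of a unit in a network is usually tested by disabling it. We ask when the outcome is already fixed by passive time series of the unit and of a readout, all else being hidden. The unit has its own white noise and a known output function, and is coupled additively to the rest. Subject to growth and moment conditions, the noisy hidden part may be nonlinear, directed, far from equilibrium and of any size, and may feed back on the unit. Among units for which no nonzero combination of drift components lies in an explicit finite-dimensional space, we prove that the passive law determines the effect of every Lipschitz change of the drift. For linear links and an input of full rank the criterion is necessary and sufficient: no such combination may be affine. A unit with linear drift and output cannot be told from one without outgoing links. For stationary Stuart-Landau networks with bounded total coupling strengths, and with the unit's own equation known, an explicit estimator gives the finite-time effect of a failure on a bounded readout. Its error from $K$ independent records is $O(e^{-c\sqrt{\log K}})$, uniformly in the size of the network.
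\end{abstract}

\maketitle

\section{Introduction}

Power grids, neural circuits and gene regulatory systems perform functions that belong to the whole network, yet can be lost when one part fails. It is hard to tell from the wiring which part that is. In a population of oscillators, the deterioration of some units can stop all of them\cite{Daido}, and the decisive units may have low degree\cite{Tanaka}. The direct test is to disable a unit and watch what follows. In a living or operating system this test often cannot be run.

Liang\cite{Liang2021} proposed to replace the test by a calculation on time series. Building on \cite{LK,Liang2016}, he derived the information flow from a unit to the rest of the network and gave an estimator for it under a linear model. In examples with six Stuart-Landau oscillators it picked out the same crucial units as the removal experiments. Two gaps remain. The estimator needs the series of every unit. Moreover, the flow is an instantaneous rate, with no proven relation to the damage. Take a stationary linear network with unit noise and a symmetric matrix $(a_{ij})$, so that the inverse covariance is $(-2a_{ij})$. The formula of \cite{Liang2021} then reduces to $T_{1\to2..n}=\sum_{j\ne1}a_{j1}^2/|a_{11}|$. This depends only on the coefficients at the unit, and does not notice whether the unit is a bridge.

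We therefore ask about the experiment itself: do passive data determine its outcome? With all variables observed the answer is yes, because the generator fixes the effects of interventions\cite{Sokol}. In that case responses can be obtained from correlations\cite{Baldovin,DiAntonio}, and the flow has nonlinear estimators\cite{Koopman}. Hidden units change the problem. They may drive both the unit and the readout, and may return the unit's own signal to it. In linear systems, correlations then generally fail to separate response from noise\cite{Lucente}. Recent positive results use further information: an instrumental process\cite{Pennig}, a linear model with a rank condition\cite{Vicente}, or known equations for the hidden variables\cite{Yang}.

In this study we show that the nonlinearity of the unit can take the place of such information. The setting is Eq.~(\ref{eq:model}) below: additive coupling, a known output function, independent white noises, and mild growth and moment conditions. Within it we prove three things.
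\begin{enumerate}
\item Among units whose drift is fully nonlinear, in the sense defined in section~\ref{sec:main}, the passive law determines the outcome of every Lipschitz intervention on the drift. Neither the drift nor the hidden equations need be known, and no stationarity, detailed balance or genericity of the hidden part is assumed. For units with affine drift and a non-affine scalar output, the same holds for interventions on the output.
\item For linear links and an input of full rank, full nonlinearity is also necessary.
\item For stationary Stuart-Landau networks with bounded total coupling strengths, the finite-time effect of a failure on a bounded, sampled readout can be estimated at a rate independent of the number of oscillators. The estimator uses the equation of the one unit concerned, and no other.
\end{enumerate}

The mechanism is as follows. The fastest fluctuations of a unit come from its own noise, so the hidden network does not confound them. A nonlinear unit rectifies these fluctuations into a slow force. Records in which the unit happens to jitter strongly thus behave as records of an intervention. Rectification of an \emph{applied} fast signal is the dither of control engineering\cite{Zames}; here it is applied only to the weights of the records. That nonlinearity can aid identification is also known for closed-loop linear plants\cite{Gustavsson} and for static causal models\cite{Hoyer}. The proofs borrow the integration by parts of robust filtering\cite{Clark}, and a limit for oscillating stochastic integrals of the kind studied in \cite{Rootzen}.

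Section~\ref{sec:main} contains the setting, the identification theorems and their converse. Section~\ref{sec:est} derives a reweighting formula, which section~\ref{sec:SL} turns into an estimator for Stuart-Landau networks. Section~\ref{sec:summary} collects the results and their limits.

\section{The effect of a unit on a hidden network}\label{sec:main}

Let $X\in\R^d$ be the state of the unit, or of a group of units. Let $Y$, of any finite dimension, be the state of the rest. On $0\le t\le T$ they obey
\begin{equation}\label{eq:model}
dX=[f(X)+h(Y)]\,dt+dW,\qquad dY=[g(Y)+Bs(X)]\,dt+dV .
\end{equation}
Here $f$ is the unit's drift, $h$ its input, $s$ its output, and $B$ a constant matrix. The standard Wiener processes $W,V$ and the initial state are independent. Other nondegenerate constant covariances of $W$ and of $V$ are covered by linear changes of $X$ and of $Y$. The \emph{links are linear} if $s(x)=x$ and $h$ is linear, as with diffusive coupling. Throughout we assume:
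\begin{itemize}
\item[(A1)] The functions $f,g,h,s$ are smooth, and $h,s$ are globally Lipschitz. For some inner products, $x\cdot f(x)\le C(1+|x|^2)$ and $y\cdot g(y)\le C(1+|y|^2)$. The initial state has a finite second moment.
\item[(A2)] Put $h_t=h(Y_t)$ and write $dh_t=k_t\,dt+H_t\,dV$ by It\^o's formula. Then $\int_0^T(|X_t|+|h_t|+|k_t|)\,dt$ has exponential moments of all orders.
\end{itemize}
Solutions do not explode, by (A1). Condition (A2) holds, for example, if $f,g$ are Lipschitz, $h$ has bounded second derivatives and the initial state has all exponential moments. We verify it for Stuart-Landau networks in section~\ref{sec:SL}.

The \emph{recording} is $(X,R)$. It consists of the path of the unit and a readout $R$, which may be any measurable functional of the path of $Y$. An \emph{intervention} adds a continuous function $u(t,x)$, Lipschitz in $x$ uniformly in $t$, either to the drift $f$ or to the output $s$. Its \emph{outcome} is the law of $(X,R)$ in the modified system, with the initial law unchanged. The failures simulated in \cite{Daido,Tanaka,Liang2021} add $u=-bx$ to the drift. Adding $u=-s$ to the output cuts all outgoing links.

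We compare two networks with the same $s$, and mark the second by primes. Their hidden dimensions, initial laws, readout functionals and $f,g,h,B$ may all differ. Define
\begin{equation}\label{eq:P}
\cP={\rm span}\{1,\ x_i,\ x_ix_j,\ s_a(x),\ x_is_a(x)\}.
\end{equation}
When both networks have linear links, let $\cP$ instead be the smaller space of affine functions. A unit is \emph{fully nonlinear} if $e\cdot f\notin\cP$ for every vector $e\ne0$.

\begin{theorem}\label{thm:main}
Suppose two networks have the same output function, fully nonlinear units, and the same law of $(X,R)$. Then they have the same law of $(X,R,W)$. Consequently every intervention on the drift has the same outcome in both.
\end{theorem}

The proof needs some notation and two lemmas. Integrals without limits run over $[0,T]$. Put ${\bf w}=(W,V)$ and
$$
\cE\Big(\int\beta\cdot d{\bf w}\Big)=\exp\Big(\int\beta\cdot d{\bf w}-\frac12\int|\beta|^2dt\Big).
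$$
We use Girsanov's theorem\cite{RY} in the following form. Let two equations with unit additive noise and the same initial law have drifts that are locally bounded and locally Lipschitz in the state, uniformly in time. If the drifts differ by $\beta$ and neither solution explodes, then $\cE(\int\beta\cdot d{\bf w})$ is the density of the second law with respect to the first. We write $\Delta_\xi f=f(x+\xi)-f(x)$, with $x=X_t$ inside time integrals.

A \emph{loop} $\zeta$ is given by three rational vectors in $\R^d$ with $v_1+v_2+v_3=0$. It travels from $0$ to each $v_j$ and back at constant speed, spending a third of its time on each trip. The time average of a function along it is
$$
\av{\varphi}_\zeta=\frac13\sum_{j=1}^3\int_0^1\varphi(\tau v_j)\,d\tau .
$$
Linear functions have average zero.

\begin{lemma}\label{lem:loops}
Let $\varphi_1(x,\xi),\dots,\varphi_r(x,\xi)$ be continuous and vanish at $\xi=0$. Suppose that for each $x$ no nontrivial combination of them is linear in $\xi$. Then there are locally bounded Borel functions $c_{i\zeta}(x)$, only finitely many of them nonzero on any bounded set, such that
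$$
\sum_\zeta c_{i\zeta}(x)\av{\varphi_j(x,\cdot)}_\zeta=\delta_{ij}.
$$
\end{lemma}

\pf Let $\varphi$ be continuous, with $\varphi(0)=0$ and zero average on every loop. By continuity this holds for irrational $v_j$ too. Replace $v_j$ by $tv_j$, multiply by $t$, and differentiate at $t=1$. This gives $\sum_j\varphi(v_j)=0$ whenever $\sum_jv_j=0$. So $\varphi$ is odd and additive, hence linear.

It follows that at each $x$ some $r$ loops make the matrix $\av{\varphi_j(x,\cdot)}_\zeta$ invertible. The same loops work in a neighborhood of $x$, with a bounded inverse. Patch these inverses over a locally finite Borel partition. \qed

\medskip
Next we construct the dithers. Fix finitely many loops $\zeta_i$, intervals $I_i\subset[0,T]$ that may overlap, and numbers $\lambda_i>0$ with $\sum_i\lambda_i<1$. Divide $[0,T]$ into $n$ equal cells. In each cell the path $\xi_n$ runs in turn through those $\zeta_i$ for which $I_i$ contains the cell, spending a fraction $\lambda_i$ of the cell on $\zeta_i$. It rests at $0$ otherwise. For continuous $\varphi(t,\xi)$, Riemann sums show that $\varphi(t,\xi_n(t))$ converges weakly in $L^2[0,T]$ to
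\begin{equation}\label{eq:bar}
\bar\varphi(t)=\varphi(t,0)+\sum_i\lambda_i1_{I_i}(t)\,\av{\varphi(t,\cdot)-\varphi(t,0)}_{\zeta_i}.
\end{equation}
At each $t$ the bar is the mean under a probability measure that has mean zero and an atom at $0$.

\begin{lemma}\label{lem:avg}
Let $\beta(t,\xi)$ and $\gamma(t,\xi)$ be continuous adapted random fields. Assume $|\beta|\le C$ and $|\gamma|\le C(1+|h_t|+|k_t|)$ for $\xi$ on the loops $\zeta_i$. Denote their values along $\xi_n$ by $\beta_n,\gamma_n$. Then, for every bounded functional $\Phi$ of $(X,Y)$,
$$
E\Big[\Phi\,\cE\Big(\int\beta_n\cdot d{\bf w}\Big)e^{\int\gamma_ndt}\Big]\longrightarrow
E\Big[\Phi\,\cE\Big(\int\bar\beta\cdot d{\bf w}\Big)e^{\int\bar\gamma\,dt}\Big].
$$
\end{lemma}

\pf The left side is $E[\cE_nZ_n]$, where
$$
\cE_n=\cE\Big(\int(\beta_n-\bar\beta)\cdot d{\bf w}\Big),\qquad
Z_n=\Phi\,\cE\Big(\int\bar\beta\cdot d{\bf w}\Big)e^{\int[\gamma_n-\bar\beta\cdot(\beta_n-\bar\beta)]dt}.
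$$
By (\ref{eq:bar}), (A2) and dominated convergence, $Z_n$ tends in $L^2$ to the variable $Z$ inside the expectation on the right. The $\cE_n$ are bounded in $L^2$. By martingale representation, $Z=E[Z|X_0,Y_0]+\int\eta\cdot d{\bf w}$ with $E\int|\eta|^2dt<\infty$. It\^o's isometry and the martingale property of $\cE_n$ give
$$
E[(\cE_n-1)Z]=E\Big[\cE_n\int\eta\cdot(\beta_n-\bar\beta)\,dt\Big].
$$
The time integral tends to zero almost surely, and in $L^2$ by dominated convergence. \qed

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}.}
We may assume $B^{\sf T}B=B'^{\sf T}B'$. To arrange this, append to the first network hidden coordinates with drift $B's(X)$, and to the second hidden coordinates with drift $Bs(X)$. Start them at zero with independent noise, and let them influence nothing.

\emph{Step 1. Shifting the path of the unit.}
Let $\xi(t)$ be deterministic and Lipschitz, with $\xi(0)=\xi(T)=0$. The pair $(X-\xi,Y)$ solves (\ref{eq:model}) with the extra drifts $\phi=\Delta_\xi f-\dot\xi$ and $B\Delta_\xi s$. Apply Girsanov's theorem. In the density substitute $dW=dX-(f+h)dt$ and $\int\dot\xi\cdot h\,dt=-\int\xi\cdot dh$. The result, for any $\Phi\ge0$, is
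\begin{equation}\label{eq:shift}
E[\Phi(X-\xi,Y)]=E[\Phi(X,Y)\,O_\xi\,\Gamma_\xi],
\end{equation}
where
\begin{align}
O_\xi&=\exp\Big(\int\phi\cdot(dX-f\,dt)-\frac12\int|\phi|^2dt\Big),\label{eq:O}\\
\Gamma_\xi&=\cE\Big(\int(B\Delta_\xi s-H_t^{\sf T}\xi)\cdot dV\Big)\exp\int[\Psi_t(\xi)-\xi\cdot k_t]\,dt,\label{eq:Gamma}\\
\Psi_t(\xi)&=-\Delta_\xi f\cdot h_t+\tfrac12|H_t^{\sf T}\xi|^2-\xi\cdot H_tB\Delta_\xi s.\label{eq:Psi}
\end{align}
The factor $O_\xi$ is a functional of $X$ alone. The hidden factor $\Gamma_\xi$ contains no derivative of $\xi$.

If $\Phi$ depends only on the recording, the left side of (\ref{eq:shift}) is the same in both networks. Replacing $\Phi$ by $\Phi/O_\xi$, we obtain
\begin{equation}\label{eq:compare}
E[\Phi\,\Gamma_\xi]=E'[\Phi\,\Gamma'_\xi\,O'_\xi/O_\xi].
\end{equation}

\emph{Step 2. Removing $\dot\xi$ from the ratio.}
Put $\delta=f'-f$. Expanding (\ref{eq:O}) gives
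$$
\log\frac{O'_\xi}{O_\xi}=\int\Delta_\xi\delta\cdot dX+\int\delta(X+\xi)\cdot\dot\xi\,dt-\frac12\int\Delta_\xi(|f'|^2-|f|^2)\,dt .
$$
Let $p(x,\xi)=\int_0^1\delta(x+\tau\xi)\cdot\xi\,d\tau$. A dither moves along rays from the origin, so along it $\nabla_\xi p\cdot\dot\xi=\delta(x+\xi)\cdot\dot\xi$. Apply It\^o's formula to $p(X_t,\xi(t))$, which vanishes at both ends. For a dither this yields
\begin{equation}\label{eq:ratio}
\log\frac{O'_\xi}{O_\xi}=\int\chi(X,\xi)\cdot dX+\int\ell(X,\xi)\,dt,
\end{equation}
with
$$
\chi=\Delta_\xi\delta-\nabla_xp,\qquad
\ell=-\tfrac12\nabla_x\cdot\nabla_xp-\tfrac12\Delta_\xi(|f'|^2-|f|^2).
$$
Both functions are smooth and vanish at $\xi=0$. Both change sign when the networks are exchanged.

\emph{Step 3. The fast limit.}
For each loop define the process
\begin{equation}\label{eq:M}
M^\zeta_t=\int_0^t\av{B\Delta_\xi s}_\zeta\cdot dV+\int_0^t\av{\Psi_\tau}_\zeta\,d\tau ,
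\end{equation}
and write $M^\zeta(I)$ for its increment over $I$. Let $\Phi\ge0$ be a bounded function of the recording that vanishes unless $\sup_t|X_t|\le r$. On this event we may cut off the coefficients for large $|x|$, so Lemma~\ref{lem:avg} applies.

Take $\xi=\xi_n$ in (\ref{eq:compare}). Terms linear in $\xi$ average to zero, and the left side tends to $E[\Phi\Gamma]<\infty$, where
$$
\Gamma=\exp\Big(\sum_i\lambda_iM^{\zeta_i}(I_i)-\frac12\int|B\,\overline{\Delta_\xi s}|^2dt\Big).
$$
On the right side insert (\ref{eq:ratio}) and $dX=(f'+h')dt+dW$. In the notation of the lemma, this adds a $W$-component $\chi$ to $\beta$, and adds $\chi\cdot(f'+h')+\frac12|\chi|^2+\ell$ to $\gamma$. The limit is $E'[\Phi\Gamma'e^{S+v}]$, with
$$
S=\int\bar\chi\cdot dX+\int\bar\ell\,dt,\qquad
v=\frac12\int\big(\overline{|\chi|^2}-|\bar\chi|^2\big)dt .
$$
Since $\Phi$ and $r$ are arbitrary,
$$
E[\Gamma|X,R]=e^{S+v}E'[\Gamma'|X,R].
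$$
These conditional expectations are positive and finite. Exchanging the networks reverses $S$ and preserves $v$, so $v=0$. Thus $\chi(X_t,\cdot)$ has zero variance under the bar, for almost every $t$. The averaging measure has an atom at $0$, where $\chi=0$. Hence $\bar\chi=0$.

The quadratic term in $\log\Gamma$ is the same functional of $X$ in both networks, and it is bounded. Absorb it into $\Phi$. With $\tilde M^\zeta_t=M'^\zeta_t+\int_0^t\av{\ell(X,\cdot)}_\zeta\,d\tau$, we are left with
$$
E\Big[\Phi\exp\sum_i\lambda_iM^{\zeta_i}(I_i)\Big]=E'\Big[\Phi\exp\sum_i\lambda_i\tilde M^{\zeta_i}(I_i)\Big]<\infty .
$$
This holds for an open set of $(\lambda_i)$. By the uniqueness of Laplace transforms,
\begin{equation}\label{eq:law}
\big(X,R,(M^\zeta)_\zeta\big)\ \mbox{ and }\ \big(X,R,(\tilde M^\zeta)_\zeta\big)\ \mbox{ have the same law}
\end{equation}
in their respective networks. Nonlinearity has not been used so far.

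\emph{Step 4. Recovering the noise.}
Let $p_1,p_2,\dots$ be a basis of $\cP$ modulo affine functions. By full nonlinearity, Lemma~\ref{lem:loops} applies to
$$
\Delta_\xi f_1,\dots,\Delta_\xi f_d,\ \Delta_\xi p_1,\Delta_\xi p_2,\dots
$$
For $i\le d$ the functional $\sum_\zeta c_{i\zeta}(x)\av{\cdot}_\zeta$ annihilates the increment of every element of $\cP$. In the case (\ref{eq:P}), these increments include $\Delta_\xi s_a$, $\xi_j\xi_l$ and $\xi_j\Delta_\xi s_a$. Therefore (\ref{eq:Psi}) and (\ref{eq:M}) give
\begin{equation}\label{eq:recover}
\sum_\zeta\int_0^tc_{i\zeta}(X)\,dM^\zeta=-\int_0^th_i(Y)\,d\tau .
\end{equation}
With linear links the stochastic integral in (\ref{eq:M}) vanishes, and the last two terms of (\ref{eq:Psi}) are deterministic. Then (\ref{eq:recover}) holds up to the time integral of a function of $X$.

In either case $W_t=X_t-X_0-\int_0^t(f+h)d\tau$ is adapted to the completed filtration of $(X,(M^\zeta))$. It is therefore a martingale in that filtration, and is the martingale part of $X$ there. The same argument applies to the second network, in which $(X,(\tilde M^\zeta))$ and $(X,(M'^\zeta))$ generate the same filtration. By (\ref{eq:law}) and the uniqueness of the decomposition of a continuous semimartingale, $W$ is the same functional of these processes in both networks. So the laws of $(X,R,W)$ agree.

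Finally, the mean of $\Phi(X,R)$ under the intervention $u$ is $E[\Phi\,\cE(\int u\cdot dW)]$, which depends only on that law. \qed

\medskip
The theorem also covers the complete silencing of the unit.

\begin{corollary}
In Theorem~\ref{thm:main}, let the readouts be continuous functionals with values in a metric space. Then $R$ has the same law in the two networks when the unit is held at $X\equiv0$.
\end{corollary}

\pf Take $u=-bx$. It\^o's formula, (A1) and Gronwall's inequality give $E\int|X|^2dt\le C/b$. As $b\to\infty$, the forcing $\int_0^tBs(X)d\tau$ tends to $tBs(0)$, uniformly in $t$ and in probability. The path of $Y$ depends continuously on its additive forcing. \qed

\subsection{Units with a nonlinear output}

In firing-rate models of neurons the unit relaxes linearly, and the nonlinearity lies in its output. The same argument then identifies the effect of changing or cutting that output.

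\begin{theorem}\label{thm:output}
Suppose two networks have affine drifts $f,f'$ and the same scalar output function $s$, which is not affine. If their recordings have the same law, then every intervention on the output has the same outcome in both.
\end{theorem}

\pf Arrange $B^{\sf T}B=B'^{\sf T}B'$ as before, so that (\ref{eq:law}) holds. We claim that Lemma~\ref{lem:loops} applies to $\Delta_\xi s$, the $\xi_i\Delta_\xi s$ and the $\xi_i\xi_j$ with $i\le j$. Otherwise, for some $x$, the product of $\Delta_\xi s$ with a nonzero affine function of $\xi$ would be a polynomial of degree at most two. That polynomial vanishes wherever the affine factor does, and so is divisible by it. Then $s$ is a polynomial. Being Lipschitz, it is affine, which is excluded.

Let $c_\zeta$ be the coefficients dual to $\Delta_\xi s$, and put $J=B^{\sf T}V$. Since $\Delta_\xi f$ is linear in $\xi$,
$$
\sum_\zeta\int_0^tc_\zeta(X)\,dM^\zeta=J_t .
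$$
In the second network the same integral against $\tilde M^\zeta$ equals $J'_t$ plus the time integral of a function of $X$. In both networks, then, $B^{\sf T}V$ is the martingale part of this integral in the filtration of Step 4. By (\ref{eq:law}) the laws of $(X,R,J)$ and $(X,R,J')$ agree. The Girsanov density of the intervention is $\exp(\int u\,dJ-\frac12B^{\sf T}B\int u^2dt)$, and the conclusion follows. \qed

\subsection{Linear units}

Nonlinearity cannot be dispensed with. If the output is linear, then in any direction in which the drift is affine a hidden twin can take over the role of the unit without leaving a trace. The construction adapts the non-uniqueness of linear stochastic realizations\cite{Lindquist} to a nonlinear network.

\begin{theorem}\label{thm:twin}
Consider a network with $s(x)=x$, and suppose the subspace $\mathcal A=\{e: e\cdot f\mbox{ is affine}\}$ is not zero. For every large $c$ there is a network of the form (\ref{eq:model}), with $\dim\mathcal A$ further hidden coordinates, that has the following properties.
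\begin{itemize}
\item[(a)] The law of the whole path $(X,Y)$ is unchanged. The links are linear if the original links are.
\item[(b)] Under any fixed intervention on the drift with values in $\mathcal A$, the law of $(X,Y)$ tends weakly to the passive law as $c\to\infty$.
\item[(c)] If $f$ is affine, the unit has no outgoing link.
\end{itemize}
\end{theorem}

\pf Let $\Pi$ be the orthogonal projection onto $\mathcal A$. Define the linear map $A_0$ of $\mathcal A$ by $\Pi f(x+q)-\Pi f(x)=A_0q$. Introduce a hidden variable $U\in\mathcal A$, put $q=\Pi X-U$, and let
\begin{align*}
dX&=[f(X)+h(Y)-cq]\,dt+dW,\\
dY&=[g(Y)+B(X-q)]\,dt+dV,\\
dU&=\Pi[f(X-q)+h(Y)]\,dt+d\hat W .
\end{align*}
Here $(V,\hat W)$ is a Wiener process independent of $W$, with $V$ standard and
$$
d\hat W\,d\hat W^{\sf T}=[I-(A_0+A_0^{\sf T})/c]\,dt,\qquad d\hat W\,dV^{\sf T}=-\Pi B^{\sf T}dt/c .
$$
Its covariance is positive definite for large $c$. Take $q_0\sim N(0,I/c)$, independent of $(X_0,Y_0)$ and of the noises.

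This system has the form (\ref{eq:model}), with drift $f-c\Pi$ and input $h(Y)+cU$. Since $X-q=U+(I-\Pi)X$, the hidden variables receive $X$ linearly, and only through $(I-\Pi)X$. This proves (c).

We have $dq=(A_0-c)q\,dt+\Pi\,dW-d\hat W$. By the choice of covariance, $q$ is stationary with covariance $I/c$. Put $\Theta q=(cq,Bq)$ and $\tilde{\bf w}_t={\bf w}_t-\int_0^t\Theta q\,d\tau$. The covariation rate of $q$ with ${\bf w}$ is $\Theta^{\sf T}/c$, so
$$
\frac d{dt}E[q_t\tilde{\bf w}_t^{\sf T}]=(A_0-c)E[q_t\tilde{\bf w}_t^{\sf T}]-\Theta^{\sf T}/c+\Theta^{\sf T}/c .
$$
Hence $E[q_t\tilde{\bf w}_t^{\sf T}]=0$. By the equation for $q$, also $E[q_t\tilde{\bf w}_\tau^{\sf T}]=0$ for $\tau\le t$. The centered Gaussian process $\tilde{\bf w}$ therefore has independent increments. It has the quadratic variation of ${\bf w}$, so it is a standard Wiener process, and it is independent of $(X_0,Y_0)$. The pair $(X,Y)$ solves the original equations driven by $\tilde{\bf w}$, which proves (a). Conditions (A1) and (A2) are inherited, because the new input and its It\^o drift are bounded by $C(1+|X|+|q|+|h|+|k|)$.

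Under an intervention $u\in\mathcal A$, the process $q$ is increased by the solution of $\dot q_1=(A_0-c)q_1+u$, $q_1(0)=0$. Keep $\tilde{\bf w}$ as before. Then $(X,Y)$ solves the original passive equations driven by
$$
\tilde{\bf w}_t+\Big(q_1(t)-\int_0^tA_0q_1\,d\tau,\ -\int_0^tBq_1\,d\tau\Big).
$$
As long as $(X,Y)$ stays in a fixed ball, $q_1=O(1/c)$. By Gronwall's inequality, $(X,Y)$ is within $O(1/c)$ of the passive solution until one of them leaves the ball. The law of the passive solution does not depend on $c$. Letting the ball grow proves (b). \qed

\medskip
In case (c) the flow $T_{1\to2..n}$ vanishes in the enlarged network, by the principle of nil causality\cite{Liang2021}. So once hidden units are allowed, no passive statistic can certify that a unit with linear drift and output matters, even if all the original units are recorded.

Together, Theorems~\ref{thm:main} and \ref{thm:twin} give an exact criterion.

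\begin{corollary}\label{cor:iff}
Take a network with linear links whose input $h$ maps onto $\R^d$. The following are equivalent.
\begin{itemize}
\item[(i)] No function $e\cdot f$ with $e\ne0$ is affine.
\item[(ii)] Every network with linear links and the same law of $(X,R)$ has the same outcome under every intervention on the drift.
\end{itemize}
\end{corollary}

\pf Assume (i). By Theorem~\ref{thm:main} it suffices to show that the second unit is fully nonlinear as well. Suppose $e\cdot f'$ is affine for some $e\ne0$. Apply the coefficients $c_{i\zeta}$ of Step 4 to both sides of (\ref{eq:law}), and put
$$
Q_{ij}(x)=\sum_\zeta c_{i\zeta}(x)\av{\Delta_\xi f'_j}_\zeta .
$$
Up to time integrals of functions of $X$, the two sides give $-\int h\,dt$ and $-\int Q(X)h'\,dt$. Since $Q(x)e=0$, the matrix $Q(x)$ is singular. So for almost every $t$, the input $h(Y_t)$ almost surely lies in a hyperplane determined by $X_t$. This is impossible, because $h$ is linear and onto, and $(X_t,Y_t)$ has a density for $t>0$ by Girsanov's theorem.

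Now let (i) fail, and take the constant force $u=e$ with $0\ne e\in\mathcal A$. For a smooth compactly supported $\varphi$, it changes the derivative of $E\varphi(X_t)$ at $t=0$ by $E[e\cdot\nabla\varphi(X_0)]$. This is nonzero for some $\varphi$, since no probability law is invariant under translations along $e$. So the force changes the law of $X$ in the original network. In the networks of Theorem~\ref{thm:twin} its effect tends to zero. The outcomes therefore differ for large $c$. \qed

\section{Estimation by reweighting}\label{sec:est}

The theorems above concern laws. To work with finitely many records we need a weight that can be computed from the path of the unit. Let the links be linear and $f$ known. Let $u(x)$ be an intervention on the drift, and let $\xi$ be as in Step 1. Define
\begin{equation}\label{eq:w}
\begin{split}
\theta&=\dot\xi+(f+u)(X-\xi)-f(X),\\
w&=\exp\Big(\int\theta\cdot(dX-f(X)\,dt)-\frac12\int|\theta|^2dt\Big).
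\end{split}
\end{equation}
For an isolated unit, $w$ is the likelihood ratio that makes $X-\xi$ move with the drift $f+u$. The next theorem gives the exact error made by using it inside a network.

\begin{theorem}\label{thm:weight}
With linear links, every nonnegative functional $\Phi$ of $Y$ satisfies
\begin{equation}\label{eq:exact}
E[w\Phi]=\kappa\,E\Big[\Phi\;\cE\Big(\int u\cdot dW+\int D\xi\cdot dV\Big)e^{-\int\rho\,dt}\Big],
\end{equation}
where $D=B-H^{\sf T}$ and
$$
\rho=(\Delta_\xi f-u)\cdot h+\xi\cdot k,\qquad
\kappa=\exp\int\big(\tfrac12|H^{\sf T}\xi|^2-\xi\cdot HB\xi\big)dt .
$$
\end{theorem}

\pf By (\ref{eq:shift}), $E[w\Phi]=E[w(X+\xi)\,O_\xi\Gamma_\xi\Phi]$. Replacing $X$ by $X+\xi$ turns $\theta$ into $u-\phi$, and turns $dX-f\,dt$ into $dX-f\,dt-\phi\,dt$. Hence
$$
w(X+\xi)\,O_\xi=\exp\Big(\int u\cdot(dX-f\,dt)-\frac12\int|u|^2dt\Big)
=\cE\Big(\int u\cdot dW\Big)e^{\int u\cdot h\,dt}.
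$$
Multiply by (\ref{eq:Gamma}), in which $H$ is now constant and $\Delta_\xi s=\xi$. \qed

\medskip
The unknown constant $\kappa$ cancels in the ratio $E[w\Phi]/E[w]$. It remains to choose a fast $\xi$ of mean zero along which $\Delta_\xi f$ averages to $u$.

\section{Application to Stuart-Landau networks of any size}\label{sec:SL}

Consider $N$ oscillators with states $z_j\in\mathbb C=\R^2$, obeying
\begin{equation}\label{eq:SL}
dz_j=\Big[\sum_{l=1}^NA_{jl}z_l-|z_j|^2z_j\Big]dt+dW_j ,
\end{equation}
where the $W_j$ are independent standard planar Wiener processes. The complex matrix $A$ contains the gains, the frequencies and the weighted, directed couplings of the model in \cite{Liang2021}. A common noise amplitude $\nu>0$ is brought to $1$ by rescaling $z$ and $t$. We assume that all row and column sums of $|A|=(|A_{jl}|)$ are at most $L$, and that the network is stationary.

The unit is $X=z_1$, with $f(z)=(A_{11}-|z|^2)z$. Its links are linear, and it is fully nonlinear. Its failure lowers $A_{11}$ by $b>0$ from time $0$ onward. Let $T$ be a multiple of a sampling step $\Delta t$. Let $\Phi$ be any measurable function of the other oscillators at the sampling times in $[0,T]$, with $|\Phi|\le1$. We want its mean $\Phi_b$ after the failure. For example, if $\Phi$ indicates that their mean amplitude at time $T$ is below a threshold, then $\Phi_b$ is the probability of a shutdown.

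For an integer $m\ge0$ and a real amplitude $a$, choose
\begin{equation}\label{eq:rose}
\xi(t)=\frac a2\big(e^{i\omega t}-e^{3i\omega t}\big),\qquad \omega=\frac{2\pi\,4^m}{\Delta t},\qquad u(z)=-a^2z .
\end{equation}
Both $\xi$ and $\int_0^t\xi\,d\tau$ vanish at the sampling times. Over a period, $\xi$, $\xi^2$ and $|\xi|^2\xi$ have mean zero, and $|\xi|^2$ has mean $a^2/2$. So $\Delta_\xi f(z)$ has mean $-a^2z$. A jitter of amplitude $a=\sqrt b$ thus imitates the failure.

With this choice the logarithm of the weight (\ref{eq:w}) is a polynomial in $a$. Write $w_a=\sum_jw^{(j)}a^j$. The full weight can have a very large variance, so we truncate it. Given $K$ independent passive records of $(z_1,\Phi)$ on $[0,T]$, set
\begin{equation}\label{eq:estimator}
m=\Big\lfloor\tfrac13\sqrt{\log_2K}\Big\rfloor,\qquad
\hat w=\sum_{j=0}^mw^{(j)}b^{j/2},\qquad
\hat\Phi_b=\frac{\sum_{\rm records}\hat w\,\Phi}{\sum_{\rm records}\hat w}.
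\end{equation}
The ratio is clipped to $[-1,1]$, and is set to $0$ if the denominator vanishes. The only entry of $A$ that it uses is $A_{11}$.

\begin{theorem}\label{thm:SL}
For the stationary network (\ref{eq:SL}) and every readout $\Phi$ as above,
$$
E|\hat\Phi_b-\Phi_b|\le C\,2^{-\frac13\sqrt{\log_2K}} .
$$
The constant depends only on $L$, $b$, $T$ and $\Delta t$. In particular it does not depend on $N$.
\end{theorem}

\pf All constants below are independent of $N$, $m$ and $\Phi$.

\emph{Step 1. Moments.}
Fix a node $i$, and define the row vector $\pi=\sum_{n\ge0}(2L)^{-n}e_i^{\sf T}|A|^n$, where $e_i$ is the $i$th coordinate vector. Then $\pi_i\ge1$, $\sum_j\pi_j\le2$ and $\pi|A|\le2L\pi$. Put
$$
S_2=\sum_j\pi_j|z_j|^2,\qquad S_4=\sum_j\pi_j|z_j|^4\ge S_2^2/2 .
$$
The drift of $S_2$ is at most $3LS_2-2S_4+4$, and its quadratic variation rate is at most $8S_2$. For each $\lambda>0$ the generator $\mathcal L$ therefore satisfies
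$$
\mathcal Le^{\lambda S_2}\le\lambda(C_\lambda-S_4)e^{\lambda S_2}\le C'_\lambda-e^{\lambda S_2}.
$$
By the last bound a stationary law exists, and under it $Ee^{\lambda S_2}\le C'_\lambda$. By the first, $\exp[\lambda S_2(t)+\lambda\int_0^t(S_4-C_\lambda)d\tau]$ is a supermartingale. So, for every $i$ and $\lambda$,
\begin{equation}\label{eq:moments}
Ee^{\lambda|z_i(t)|^2}+E\exp\Big(\lambda\int|z_i|^4dt\Big)\le C''_\lambda .
\end{equation}
Together with (\ref{eq:SL}) this gives $\|z_i(t)-z_i(\tau)\|_{L^p}\le C_p|t-\tau|^{1/2}$ on $[0,T]$, for every finite $p$.

Call a random variable \emph{tame} if every exponential moment of its modulus is bounded independently of $N$ and $m$. A stochastic integral with tame quadratic variation is tame. The functions $h$ and $k$ are polynomials in the real coordinates, of degrees at most one and three, and the absolute values of their coefficients have sum at most $C$. By (\ref{eq:moments}) and Jensen's inequality, $\int[1+|X|^4+(1+|X|^2)|h|+|k|]\,dt$ is tame. In particular (A2) holds.

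\emph{Step 2. The error due to finite frequency.}
Put $G(a)=E[w_a\Phi]$, and take $a=\sqrt b$ in (\ref{eq:exact}), applied to the positive and negative parts of $\Phi$. The operator norms of $B$ and $H$ are at most $L$, so $1/C\le\kappa\le C$.

At a fixed state of the network, $\rho$ has mean zero over each period of $\xi$. It is a polynomial of degree at most three in the state, with a bounded sum of absolute coefficients. Freeze the state at the start of each period, and use the bound on increments from Step 1. This gives $\|\int\rho\,dt\|_{L^2}\le C\omega^{-1/2}$. All exponents on the right of (\ref{eq:exact}) are tame. So H\"older's inequality and $|e^x-1|\le|x|e^{|x|}$ give
$$
|G(\sqrt b)-\kappa E^\xi\Phi|\le C\omega^{-1/2}.
$$
Here $E^\xi$ refers to the failed network with the extra drift $D\xi$ on the other oscillators.

Let $F$ be the drift of the failed network, $E^0$ its expectation, and $\eta(t)=(0,D\int_0^t\xi\,d\tau)$. Then $|\eta|\le C/\omega$ in the Euclidean norm of $\mathbb C^N$. Under $E^\xi$ the process $z-\eta$ has drift $F(\cdot+\eta)$, and it equals $z$ at the sampling times. The relative entropy of the failed network with respect to this process is
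$$
\frac12E^0\int|F(z+\eta)-F(z)|^2dt\le C\int\sum_j|\eta_j|^2\big(1+E^0|z_j|^4\big)dt\le\frac C{\omega^2}.
$$
We have used $\|A\|\le L$, and have bounded $E^0|z_j|^4$ by the Cauchy--Schwarz inequality with the density $\cE(\int u\cdot dW)$. Pinsker's inequality now gives $|E^\xi\Phi-\Phi_b|\le C/\omega$. Altogether,
\begin{equation}\label{eq:bias}
|G(\sqrt b)-\kappa\Phi_b|\le C2^{-m}.
\end{equation}

\emph{Step 3. The size of the truncated weight.}
We have $\theta=a\theta_1+a^2\theta_2+a^3\theta_3$ with $|\theta_j|\le C4^m(1+|X|^2)$, and
$$
\log w_a=\int\theta\cdot dW+\int\big(\theta\cdot h-\tfrac12|\theta|^2\big)dt .
$$
As a polynomial in $4^ma$, this has tame coefficients. Extend the polynomial to complex $a$. Then $G$ is entire, with Taylor coefficients $E[w^{(j)}\Phi]$, and $\|w_a\|_{L^2}\le C$ on the circle $|a|=4^{-m}$. Cauchy's formula gives $\|w^{(j)}\|_{L^2}\le C4^{mj}$. Since $4^{m^2}\le K^{2/9}$,
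\begin{equation}\label{eq:var}
\|\hat w\|_{L^2}\le C(m+1)(1+\sqrt b)^m4^{m^2}\le CK^{1/4}.
\end{equation}

\emph{Step 4. The error due to truncation.}
The right side of (\ref{eq:exact}), with $\kappa$ included, has the form $E[\Phi e^{P(a)}]$ for a random polynomial $P$ of degree at most four. No derivative of $\xi$ occurs in $P$, so its coefficients are tame without any rescaling of $a$. This expression is entire and equals $G$ on the real axis, hence everywhere. It follows that $|G|\le C$ on the circle $|a|=2\sqrt b$, \emph{uniformly in the frequency}. Cauchy's estimates give
\begin{equation}\label{eq:tail}
|E[\hat w\Phi]-G(\sqrt b)|\le C2^{-m}.
\end{equation}

By (\ref{eq:bias})--(\ref{eq:tail}), the sample mean of $\hat w\Phi$ differs from $\kappa\Phi_b$ by at most $C(2^{-m}+K^{-1/4})$ in $L^1$. With $\Phi=1$, the same holds for the sample mean of $\hat w$ and $\kappa$. Call these two errors $\epsilon_1$ and $\epsilon_2$. The clipped ratio differs from $\Phi_b$ by at most $4(|\epsilon_1|+|\epsilon_2|)/\kappa$, as one sees by separating the cases $|\epsilon_2|\le\kappa/2$ and $|\epsilon_2|>\kappa/2$. Taking expectations completes the proof. \qed

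\section{Summary}\label{sec:summary}

We have asked whether the experiment of disabling a unit can be replaced by passive observation when the rest of the network is hidden. For networks
$$
dX=[f(X)+h(Y)]\,dt+dW,\qquad dY=[g(Y)+Bs(X)]\,dt+dV,
$$
with a known output function and under (A1) and (A2), the answer turns on the nonlinearity of the unit. Among fully nonlinear units, the law of the unit and a readout determines the outcome of every Lipschitz intervention on the drift. Among units with affine drift and a non-affine scalar output, it determines the effect of cutting the output. For linear links and an input of full rank, full nonlinearity is necessary as well as sufficient. A unit that is linear in both drift and output can always be explained as a follower of a hidden twin.

For stationary Stuart-Landau networks with bounded row and column sums, the effect of the failure studied in \cite{Liang2021} is estimated by the weighted average
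$$
\hat\Phi_b=\sum_{\rm records}\hat w\,\Phi\Big/\sum_{\rm records}\hat w ,
$$
whose weights, given by (\ref{eq:w}), (\ref{eq:rose}) and (\ref{eq:estimator}), come from the series of one oscillator. For a bounded sampled readout and a fixed horizon, $\exp[C\log^2(1/\epsilon)]$ independent records suffice for an accuracy $\epsilon\le1/2$, however large the network.

These results assume that the unit is recorded continuously, and that its noise is independent of the hidden noise. They do not cover non-additive couplings. The estimator, unlike the identification theorems, needs the coefficient $A_{11}$. Its constant may be very large for long horizons or weak noise, and we do not know whether its rate is optimal.

\end{document}
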